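# Medial Limits and Saddle Points in Multistage Stochastic Programming with Imperfect Recall

Claude

*Autonomous unpublished manuscript*

Rockafellar and Wets proved that a sufficiently regular convex multistage stochastic program has a saddle point whose multiplier is a measure. We examine what remains of this when a decision may use only some of the past observations, allowing all universally measurable recourse functions. For every information pattern that contains a cycle (four stages are enough), we construct a strictly feasible linear program that has a saddle point if and only if a medial limit exists. Its observations are independent and uniform, its decisions are bounded, and its coefficients are smooth. Conversely, a medial limit yields saddle points for every pattern, provided the data are compact, convex and continuous and some continuous recourse function is strictly feasible. Thus, for patterns with a cycle, the existence of saddle points can be neither proved nor refuted in ZFC, if ZFC is consistent.

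## 1. INTRODUCTION

A multistage stochastic program alternates between observation and decision. At stage $k=1,\dots,N$, a random vector $\xi_k$ is revealed and a vector $x_k\in R^{d_k}$ is chosen. Write $\xi=(\xi_1,\dots,\xi_N)$ and $x=(x_1,\dots,x_N)\in R^d$, and let $\sigma$ be the law of $\xi$.

In the classical model, $x_k$ may depend on all of $\xi_1,\dots,\xi_k$. Here we are given an *information pattern*, a list of sets $I_k\subset\{1,\dots,k\}$, and a recourse function must have the form

$$x(\xi)=(x_1(\xi_{I_1}),\dots,x_N(\xi_{I_N})),\qquad \xi_I=(\xi_j)_{j\in I}.$$

The constraints and the cost are

$$x(\xi)\in X,\qquad f_i(\xi,x(\xi))\le 0\quad\text{for } i=1,\dots,m\text{ and all }\xi\in\Xi, \tag{1.1}$$

$$\Phi(x)=\int_\Xi f_0(\xi,x(\xi))\,\sigma(d\xi). \tag{1.2}$$

We assume throughout that

(a) *the support $\Xi$ of $\sigma$ is compact;*

(b) *$X\subset R^d$ is compact and convex and has interior points;*

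(c) *$f_0,\dots,f_m$ are continuous on $\Xi\times X$ and convex in $x$.*

A function is *universally measurable* if it is measurable for the completion of every finite Borel measure. Let $\mathscr X_c\subset\mathscr X\subset\mathscr X_u$ be the classes of $X$-valued recourse functions whose components are, respectively, continuous, Borel and universally measurable on the corresponding projections of $\Xi$. Minimizing (1.2) subject to (1.1) over these classes gives problems $(\mathrm P_c)$, $(\mathrm P)$ and $(\mathrm P_u)$. In problem $(\mathrm P_\infty)$, the functions are Borel and (1.1) is required only almost surely.

For perfect recall, $I_k=\{1,\dots,k\}$, Rockafellar and Wets [1], building on [2], showed that $(\mathrm P)$ has an optimal solution which forms a saddle point with a vector of Borel measures. Besides strict feasibility they assumed that $\sigma$ is "laminary," which is true when the observations are independent. Our question is how far perfect recall can be relaxed. The Lagrangian integrates against arbitrary Borel measures, so $\mathscr X_u$ is the widest natural class in which to look for a saddle point.

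A pattern *contains a cycle* of length $\ell\ge3$ if there are distinct stages $k_1,\dots,k_\ell$ and distinct indices $j_1,\dots,j_\ell$ such that

$$I_{k_h}\cap\{j_1,\dots,j_\ell\}=\{j_h,j_{h+1}\}\qquad(h=1,\dots,\ell;\ j_{\ell+1}=j_1). \tag{1.3}$$

For example, suppose each decision uses the current observation and those made one and three periods earlier. Then $I_2=\{1,2\}$, $I_3=\{2,3\}$ and $I_4=\{1,3,4\}$ form a cycle.

For such patterns the answer depends on set theory. Let $\mathbb N=\{1,2,\dots\}$. By a *charge* we mean a finite, nonnegative, finitely additive function on all subsets of $\mathbb N$ that vanishes on finite sets. A *medial limit* is a charge of total mass one that is universally measurable as a function on $\{0,1\}^{\mathbb N}$. Mokobodzki (see [3]) and Christensen [4] proved that medial limits exist under the continuum hypothesis. Larson [5] proved that their nonexistence is also consistent with ZFC, the usual axioms of set theory. We show that each pattern with a cycle carries a linear program, with independent observations, whose solvability in $\mathscr X_u$ is equivalent to the existence of a medial limit.

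Earlier existence results for non-nested information, such as those of Evstigneev, Vanaei and Zhitlukhin [6] and of Gupta, Yüksel, Başar and Langbort [7], treat policies up to null sets. Gladkov, Kolesnikov and Zimin [8] found nonattainment in a dual transport problem involving three functions of two variables, but their unknowns are not confined to a compact set. Closest to our question are the removal lemmas of Petrov [9] and of Coregliano and Razborov [10]. These use the axiom of choice to alter functions on a null set so that closed conditions hold everywhere off the diagonal. The altered functions are Lebesgue measurable, which does not allow integration against singular multipliers. Our result shows that the corresponding repair with universally measurable functions cannot be carried out in ZFC, even for linear conditions.

Medial limits are a known tool for producing optimal strategies; see Nutz [11]. The new point here is that they are *necessary*, and the proof borrows from several sources. The passage from cycles to zero-sum equations is used by Král', Serra and Vena [12]. Section 4 adapts three devices from cryptography: verification of a secret-shared computation through local views [13], conditional disclosure of secrets [14], and linear authentication keys [15]. Proposition 6 is an analogue, for universal measurability, of the decomposition of Fremlin and Talagrand [16] for coin-tossing measure. Proposition 7 combines arguments of Kelley [17] and of Kalton and Roberts [18]. Proposition 8 is in the spirit of parallel repetition and of the combinatorial gap theorem of Barto and Kozik [19].

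## 2. THE LAGRANGIAN AND ITS SADDLE POINTS

Let $\mathscr P$ be the set of vectors $p=(p_1,\dots,p_m)$ of finite nonnegative Borel measures on $\Xi$. On $\mathscr X_u\times\mathscr P$ put

$$L(x,p)=\Phi(x)+\sum_{i=1}^m\int_\Xi f_i(\xi,x(\xi))\,p_i(d\xi).$$

The dual problem is

$$\text{maximize }\inf_{x\in\mathscr X_u}L(x,p)\text{ over }p\in\mathscr P. \tag{D}$$

Point masses show that $\sup_pL(x,p)$ equals $\Phi(x)$ when $x$ satisfies (1.1), and $+\infty$ otherwise. Consequently

$$\sup(\mathrm D)\le\inf(\mathrm P_u)\le\inf(\mathrm P)\le\inf(\mathrm P_c). \tag{2.1}$$

We call the program *strictly feasible* if some $\tilde x\in\mathscr X_c$ satisfies all the inequalities in (1.1) strictly.

THEOREM 1. *Assume* (a)–(c) *and strict feasibility, and let the information pattern be arbitrary. Then*

$$\inf(\mathrm P_u)=\inf(\mathrm P)=\inf(\mathrm P_c)=\max(\mathrm D). \tag{2.2}$$

*Hence $L$ has a saddle point on $\mathscr X_u\times\mathscr P$ exactly when $(\mathrm P_u)$ has an optimal solution. This is the case if a medial limit exists. If the observations are independent, the value* (2.2) *also equals $\inf(\mathrm P_\infty)$.*

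When the observations are dependent, a medial limit can be written directly into the support of $\sigma$.

*Example.* Let $\xi_1$ be uniform on $\{1,\dots,5\}$. Let $\xi_2$ be an independent, uniformly random partition $(B_0,B_1,B_2)$ of $\mathbb N$. According to the value of $\xi_1$, let $\xi_3$ be

$$B_1,\quad B_2,\quad B_1\cup B_2,\quad B_0,\quad\text{or}\quad B_1+1.$$

Partitions and sets are coded as points of Cantor sets in $R$. The law of $\xi$ is laminary, because $\xi_3$ is a continuous function of the independent variables $\xi_1,\xi_2$.

Take $I_1=\varnothing$, $I_2=\{2\}$, $I_3=\{3\}$, with decisions $\rho\in[0,3]$, $(u,v)\in[0,1]^2$ and $w\in[0,1]$. Minimize $\rho$, subject to $w$ being within $\rho$ of

$$u,\quad v,\quad u+v,\quad 1-u-v,\quad\text{or}\quad u,$$

respectively. The choice $\rho=3$ is strictly feasible. Relative frequencies in $\{1,\dots,n\}$ are feasible with $\rho=1/n$, so the value is $0$. In a solution with $\rho=0$, the function $w$ is a shift-invariant, finitely additive probability on $\mathbb N$. If it is universally measurable, it is a medial limit.

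This example depends on exact identities among the observations, which independence rules out. The main result is that the same obstruction occurs nevertheless.

THEOREM 2. *For every information pattern containing a cycle, there is a strictly feasible program satisfying* (a)–(c) *with the following properties.*

(i) *The observations are independent and uniform on $[0,1]$.*

(ii) *$X$ is a polytope, $f_0$ is a coordinate of $x$, and $f_1,\dots,f_m$ are affine in $x$ with coefficients of class $C^\infty$ in $\xi$.*

(iii) *$(\mathrm P_u)$ has an optimal solution, or equivalently $L$ has a saddle point on $\mathscr X_u\times\mathscr P$, if and only if a medial limit exists.*

COROLLARY. *Fix a pattern containing a cycle. The assertion that every strictly feasible program with this pattern, independent observations and data satisfying* (a)–(c) *has a saddle point on $\mathscr X_u\times\mathscr P$ is equivalent to the existence of a medial limit. If ZFC is consistent, it neither proves nor refutes this assertion.*

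The number of constraints in Theorem 2 and the dimensions of the decisions on the cycle depend only on $\ell$. They are very large, and we make no attempt to reduce them.

We use two standard facts without further mention [20, Section 7.7]. Substituting a Borel map into a universally measurable function preserves universal measurability. So does integrating a bounded universally measurable function against a Borel kernel.

## 3. DUALITY AND EXISTENCE

PROPOSITION 1. *For every finite Borel measure $\theta$ on $\Xi$, the class $\mathscr X_c$ is dense in $\mathscr X_u$ in the norm of $\mathscr L^1(\theta)$.*

*Proof.* Fix $x\in\mathscr X_u$, $\epsilon>0$ and a closed box $B\supset X$. Let $\mathscr Y$ be the convex set of continuous $B$-valued recourse functions $x'$ with $\int|x-x'|\,d\theta<\epsilon$.

Given a probability $\theta'$ on $\Xi$, approximate each $x_k$ by continuous functions in $\mathscr L^1$ of the corresponding marginal of $\theta+\theta'$, and truncate the coordinates. This gives

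$$\inf_{x'\in\mathscr Y}\int\operatorname{dist}(x'(\xi),X)\,\theta'(d\xi)=0. \tag{3.1}$$

The continuous functions that dominate $\operatorname{dist}(x'(\cdot),X)$ for some $x'\in\mathscr Y$ form a convex set. If this set missed the open convex set of functions everywhere less than $\epsilon$, separation would produce a probability $\theta'$ violating (3.1). So some $x'\in\mathscr Y$ is everywhere within $\epsilon$ of $X$.

Let $X$ contain the ball with center $c$ and radius $r>0$. Then $(rx'+\epsilon c)/(r+\epsilon)$ belongs to $\mathscr X_c$, and its $\mathscr L^1(\theta)$-distance from $x$ is $O(\epsilon)$. ∎

PROPOSITION 2. *If the program is strictly feasible and $\sigma=\sigma_1\times\dots\times\sigma_N$, then $\inf(\mathrm P_c)=\inf(\mathrm P_\infty)$.*

*Proof.* Let $x$ be feasible for $(\mathrm P_\infty)$. After mixing it with $\tilde x$, at an arbitrarily small change in cost, we may assume $f_i(\xi,x(\xi))\le-\epsilon<0$ almost surely for $i\ge1$.

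On the support of each $\sigma_j$, take a finite continuous partition of unity whose members $\psi$ are nonzero and have supports of diameter at most $\delta$. Put

$$Q_j(s,t)=\sum_\psi\frac{\psi(s)\psi(t)}{\int\psi\,d\sigma_j},\qquad x^\delta(\xi)=\int x(\eta)\prod_jQ_j(\xi_j,\eta_j)\,\sigma(d\eta).$$

Each $Q_j(s,\cdot)$ is a probability density, so $x^\delta$ respects the pattern and lies in $\mathscr X_c$. Jensen's inequality and the uniform continuity of the $f_i$ make it feasible for small $\delta$. The smoothing operators are contractions of $\mathscr L^1(\sigma)$ and converge to the identity on continuous functions. Hence $x^\delta\to x$ in $\mathscr L^1(\sigma)$, and $\Phi(x^\delta)\to\Phi(x)$. ∎

*Proof of Theorem 1.* The Lagrange multiplier theorem for constraints with values in $\mathscr C(\Xi)^m$, applied as in [1, Proposition 3], gives $\bar p\in\mathscr P$ with

$$\inf_{x\in\mathscr X_c}L(x,\bar p)=\inf(\mathrm P_c).$$

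By Proposition 1 with $\theta=\sigma+\sum_i\bar p_i$, the infimum is unchanged on $\mathscr X_u$. Together with (2.1), this proves (2.2) and the statement about saddle points. The last assertion is Proposition 2.

Now let $\mu$ be a medial limit and $(x^n)$ a minimizing sequence for $(\mathrm P_c)$. By weak compactness in $\mathscr L^2(\sigma)$ and Mazur's lemma, we may assume that it converges almost surely. Define

$$\bar x(\xi)=\int_{\mathbb N}x^n(\xi)\,\mu(dn).$$

This function respects the pattern. It is universally measurable, since each coordinate is a uniform limit of linear combinations of functions $\mu(C(\xi))$, with $C(\xi)\subset\mathbb N$ a Borel function of the relevant observations. It satisfies (1.1), because $\bar x(\xi)$ lies in the closed convex hull of the points $x^n(\xi)$. Finally, it equals $\lim x^n$ almost surely, so it is optimal. ∎

## 4. CONSTRUCTION OF THE PROGRAM

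Fix $\ell\ge3$, a finite alphabet $A$ and a prime $q>2\ell^3$. Let $F$ be the field with $q$ elements. The decisions on the cycle are attributed to *agents* $1,\dots,\ell$, counted modulo $\ell$. Positions in a sequence are called *levels*, and $w|n$ denotes the first $n$ levels of $w$.

Let $a=(a_1,\dots,a_\ell)$ with $a_h\in A^{\mathbb N}$, and $T=(T_1,\dots,T_\ell)$ with $T_h\subset A$. We call $(a,T)$ *separated* if the sets $a_h^{-1}(T_h)\subset\mathbb N$ have finite pairwise intersections. A *linked rule* is a map $\nu$ from $A^{\mathbb N}$ to the subprobability measures on $A$ such that

$$\sum_{h=1}^\ell\nu(a_h)(A\setminus T_h)>\tfrac12\qquad\text{whenever }(a,T)\text{ is separated}. \tag{4.1}$$

We shall build a program whose optimal solutions yield linked rules. The first step lets the agents verify separation jointly, while each learns nothing except its own sequence.

PROPOSITION 3. *There are finite sets $W_1,W_2,\dots$, relations $R_h^n\subset W^n\times W^n$, where $W^n=W_1\times\dots\times W_n$, and maps $o_h:R_h^n\to A$ with the following property. To every $a$ one can assign random sequences $w_1,\dots,w_\ell\in\prod_nW_n$ such that:*

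(i) *$(w_h|n,w_{h+1}|n)\in R_h^n$ for all $h$ and $n$.*

(ii) *The law of $(w_h,w_{h+1})$ is a Borel function of $a_h$ alone.*

(iii) *If $(a,T)$ is separated, there is $n_0\ge1$ for which the following holds. Let $n\ge n_0$, and let $w_1',\dots,w_\ell'\in W^n$ agree through level $n_0$ with a realization of $w_1,\dots,w_\ell$. If $(w_h',w_{h+1}')\in R_h^n$ for all $h$, then $o_h(w_h',w_{h+1}')\in T_h$ for at most one $h$.*

*Proof.* Let $Z$ be the set of pairs $z=(\alpha,Y)$ with $\alpha\in Y\subset A^\ell$. Say that $(\alpha',Y')$ *may follow* $(\alpha,Y)$ if $Y'\subset Y$. Write $\mathbf 1_\beta\in F^A$ for the unit vector at $\beta$. At level $n$, consider the following equations in $u(n-1),u(n)\in F^Z$ and $\beta_1,\dots,\beta_\ell\in A$:

$$\begin{aligned}
&\textstyle\sum_zu_z(n)=1,\qquad u_z(n)u_{z'}(n)=0\quad(z\ne z'),\\
&u_z(n-1)u_{z'}(n)=0\quad(n\ge2,\ z'\text{ may not follow }z),\\
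&\textstyle\sum_{z=(\alpha,Y)}u_z(n)\mathbf 1_{\alpha_h}=\mathbf 1_{\beta_h}\quad(h=1,\dots,\ell).
\end{aligned}\tag{4.2}$$

Imposed at successive levels, they say that each $u(n)$ is the unit vector of some $z(n)$, that $z(n)$ may follow $z(n-1)$, and that the first component of $z(n)$ is $(\beta_1,\dots,\beta_\ell)$.

Substitute $u=u^1+u^2+u^3$. Put $u^h=u^3$ for $3\le h\le\ell$, and $u^{\ell+1}=u^1$. The equations are quadratic, so each monomial involves at most two of the three shares. Any two shares occur together in some pair $(u^h,u^{h+1})$. Therefore (4.2) can be written as one vector equation

$$\sum_{h=1}^\ell P_h^n(u^h,u^{h+1},\beta_h)=0.$$

Here $P_h^n$ uses only levels $n-1$ and $n$. It is injective in $\beta_h$, because the term $-\mathbf 1_{\beta_h}$ is assigned to it.

An element of $W_n$ will be a pair $w_h(n)=(u^h(n),\eta^h(n))$, with $\eta^h(n)$ in the vector space where the $P_h^n$ take values. The relation $R_h^n$ requires, at each level $j\le n$, that

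$$\eta^{h+1}(j)-\eta^h(j)=P_h^j(u^h,u^{h+1},\beta)\quad\text{for some }\beta\in A, \tag{4.3}$$

and also that $u^h(j)=u^{h+1}(j)$ if $3\le h<\ell$. The value of $o_h$ is the unique $\beta$ at level $n$.

Given $a$, let $\alpha(n)=(a_1(n),\dots,a_\ell(n))$ and $Y(n)=\{\alpha(j)\mid j\ge n\}$. Let $u(n)$ be the unit vector of $(\alpha(n),Y(n))$. Choose all $u^1(n),u^2(n),\eta^1(n)$ independently and uniformly, and set $u^3=\dots=u^\ell=u-u^1-u^2$. Define the remaining $\eta^h$ by (4.3) with $\beta=a_h(j)$. This is consistent around the cycle by (4.2), so (i) holds.

Any two of the three shares are independent and uniform, and each $\eta^h$ is uniform and independent of all shares. The sequence $\eta^{h+1}$ is a continuous function of $u^h,u^{h+1},\eta^h,a_h$. This proves (ii).

For (iii), choose $n_0$ so that every $\alpha\in Y(n_0)$ has $\alpha_h\in T_h$ for at most one $h$. Summing (4.3) over $h$ shows that the shares in $w'$ satisfy (4.2) through level $n$. They therefore encode a sequence $(\alpha'(j),Y'(j))$ with $Y'$ nonincreasing and $Y'(n_0)=Y(n_0)$. The vector of values of the $o_h$ is $\alpha'(n)$, which belongs to $Y(n_0)$. ∎

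Next we encode each agent's information as a single string in a group. An agent given an arbitrary string will follow it until it first ceases to be a valid encoding. If two agents stop first at the same level, Proposition 3(iii) applies to them. The difficulty is an agent who stops first alone. We arrange that this agent necessarily learns a secret which valid strings do not reveal.

A *key system* $\kappa$ assigns a key $\kappa_{ij}\in F$ to each unordered pair of distinct agents. The *secrets from agent $h$* are the numbers

$$\kappa_{ij}\quad(h\notin\{i,j\}),\qquad\qquad \kappa_{i-1,i}+\kappa_{i,i+1}\quad(i\ne h). \tag{4.4}$$

There are at most $\ell^2$ of them. Let $S_h(\kappa)\subset F$ be the set of their values.

PROPOSITION 4. *There are a product $\Gamma=\prod_n\Gamma_n$ of nonzero finite-dimensional vector spaces over $F$, a Borel set $\Gamma^0\subset\Gamma$ of full Haar measure, and Borel maps $\varphi_h:\Gamma\to A$ and $\gamma_h:\Gamma\to F$ with the following property. To every $a$ one can assign a random key system $\kappa$ and random $s_1,\dots,s_\ell\in\Gamma$ with sum zero such that:*

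(i) *The law of $s_h$ is a Borel function of $a_h$ alone. Each secret from $h$ is uniform on $F$ and independent of $s_h$.*

(ii) *If $(a,T)$ is separated, there is $n_0$ for which the following holds for every realization of $(\kappa,s)$. If $s_1',\dots,s_\ell'\in\Gamma^0$ have sum zero and agree with $s_1,\dots,s_\ell$ through level $n_0$, then for some $h$,*

$$\varphi_h(s_h')\notin T_h\quad\text{or}\quad\gamma_h(s_h')\in S_h(\kappa). \tag{4.5}$$

*Proof. Views.* A *test* of agent $i$ at level $n$ is a triple $\tau=(i,v^-,v^+)$ with $(v^-,v^+)\in(W^n\times W^n)\setminus R_i^n$. At level $n$, each pair of agents has a *message*, which is the list of items allotted to it as follows.

- An element $w_i(n)\in W_n$ is allotted to $\{i-1,i\}$.
- For each test $\tau$ of $i$ at this level, elements $e_\tau^-,e_\tau^+,\zeta_\tau\in F$ are allotted to $\{i-1,i\}$, $\{i,i+1\}$ and $\{i-1,i+1\}$, respectively.

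For such a test, let $\chi^-$ and $\chi^+$ be the indicators of $w_i|n=v^-$ and $w_{i+1}|n=v^+$. Define vectors in $F^2$ by

$$E^\pm=(\chi^\pm,e_\tau^\pm),\qquad \Delta^-=(1,\kappa_{i-1,i}),\qquad\Delta^+=(0,\kappa_{i,i+1}),$$

$$E=E^-+E^+,\qquad\Delta=\Delta^-+\Delta^+,$$

and put $\lambda=\kappa_{i-1,i+1}$.

A *view* of agent $h$ of length $n$ consists of its own copies of the keys and messages of the pairs containing $h$, and a number $t_\tau\in F$ for each test of $h$, all through level $n$. The view is *legal* if $E\in\{0,\Delta\}$ for each of these tests. Since $2\notin\{0,1\}$ in $F$, legality excludes $\chi^-=\chi^+=1$. Thus it implies $(w_h|n,w_{h+1}|n)\in R_h^n$.

*Strings.* The space $\Gamma_n$ is a direct sum of *slots*, one for each pair and one for each test at level $n$. Each agent fills the slots using its own view.

The slot of $\{i,j\}$, $i<j$, has one coordinate for each possible combination of a key and a message. Agent $i$ enters the unit vector of its key and message. Agent $j$ enters the negative of the unit vector of its key and message. All other agents enter zero.

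The slot of a test $\tau$ of $i$ is $F^2\times F^2$, and the entries are

$$\begin{aligned}
&\big(\zeta_\tau E^\pm,\ (\zeta_\tau+\lambda)(E^\pm-\Delta^\pm)\big)&&\text{for agent }i\pm1,\\
&-\big(t_\tau E,\ t_\tau(E-\Delta)\big)&&\text{for agent }i,
\end{aligned}$$

and zero for all other agents. When all copies agree, the sum of these entries is

$$\big((\zeta_\tau-t_\tau)E,\ (\zeta_\tau+\lambda-t_\tau)(E-\Delta)\big). \tag{4.6}$$

A legal view of length $n\ge1$ can be recovered from its string. The *depth* of $s\in\Gamma$ for agent $h$ is the supremum of those $n$ for which $s|n$ is the string of a legal view of $h$, or zero if there are none. A string of infinite depth vanishes in a prescribed pair slot at every level. Hence the set $\Gamma^0$ of strings having finite depth for all agents has full measure.

*The random strings.* Given $a$, take $w_1,\dots,w_\ell$ from Proposition 3. Independently choose all keys and all $e_\tau^-,\zeta_\tau$ uniformly. Choose $e_\tau^+$ so that $E=(\chi^-+\chi^+)\Delta$, which belongs to $\{0,\Delta\}$ by Proposition 3(i). Put $t_\tau=\zeta_\tau$ if $E=\Delta$, and $t_\tau=\zeta_\tau+\lambda$ if $E=0$. The resulting views are legal, and by (4.6) their strings $s_h$ have sum zero.

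Condition on all keys and all $w_i$. In a test of $i$, agent $i\pm1$ sees the uniform pair $(e_\tau^\pm,\zeta_\tau)$. Agent $i$ sees the uniform pair $(e_\tau^-,t_\tau)$, together with $e_\tau^+$, which is determined by the rest of its view. Different tests are independent.

Thus $s_h$ is a fixed continuous function of the keys of $h$, of $(w_h,w_{h+1})$, and of independent uniform variables. These are jointly independent of the other keys. Every secret in (4.4) involves one of the other keys, so (i) follows.

*The maps.* Suppose $s$ has depth $n$ for $h$, where $1\le n<\infty$. Put $\varphi_h(s)=o_h(w_h|n,w_{h+1}|n)$, computed from the view of length $n$. To define $\gamma_h(s)$, inspect level $n+1$ and use the first applicable rule below, breaking ties in a fixed order.

1. If the slot of a pair not containing $h$ is nonzero, return the key that indexes a nonzero coordinate.
2. Otherwise, read the new messages from the slots of the pairs containing $h$. If a test of $h$ then has $E\notin\{0,\Delta\}$, and its slot contains $-(cE,c'(E-\Delta))$, return $c'-c$.
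3. Otherwise, look for a test of another agent whose slot differs from the entry prescribed for $h$. If the difference is $(v,0)$ or $(0,v)$, with $v=(v_1,v_2)$ and $v_1\ne0$, return $v_2/v_1$.

Wherever these instructions do not give a value, use a fixed default. The maps so defined are Borel.

*Verification of* (ii). Take $n_0$ from Proposition 3, and let $n\ge n_0$ be the least of the depths of the $s_h'$. Through level $n$ all views are legal. Since the pair slots sum to zero, all copies of keys and messages agree through that level, and the keys are those of $\kappa$. If two agents have depth $n$, Proposition 3(iii) gives $\varphi_h(s_h')\notin T_h$ for one of them.

Suppose instead that only $h$ has depth $n$. At level $n+1$, its string is minus the sum of the legal strings of the others.

If two other agents $i,j$ disagree on their message, rule 1 applies and returns the key of such a pair. This is a secret from $h$.

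If there is no disagreement, agent $h$ reads exactly the messages held by its partners. The slot of each test of $h$ then contains

$$-\big(\zeta_\tau E,\ (\zeta_\tau+\lambda)(E-\Delta)\big).$$

If $E\notin\{0,\Delta\}$ for one of these tests, rule 2 returns the secret $\lambda=\kappa_{h-1,h+1}$.

In the remaining case, the pair slots and the slots of the tests of $h$ all have legal form. Since $h$ has depth $n$, the slot of a test of some $i\ne h$ differs from the entry prescribed for $h$. The difference is the negative of (4.6). The view of $i$ is legal, so $E\in\{0,\Delta\}$, and the difference is $(c\Delta,0)$ or $(0,c\Delta)$ with $c\ne0$. Rule 3 returns the secret $\kappa_{i-1,i}+\kappa_{i,i+1}$. ∎

PROPOSITION 5. *Let the pattern contain a cycle of length $\ell$. For every finite alphabet $A$ there is a strictly feasible program, satisfying* (a)–(c) *and* (i), (ii) *of Theorem 2, such that any optimal solution of $(\mathrm P_u)$ yields a universally measurable linked rule on $A^{\mathbb N}$.*

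*Proof. The program.* Relabel the observations and decisions in (1.3) so that, among $\xi_1,\dots,\xi_\ell$, agent $h$ sees exactly $\xi_h$ and $\xi_{h+1}$. Its decision is $(y_h,z_h,\rho_h)$, where $y_h$ and $z_h$ are subprobability vectors on $A$ and $F$, and $\rho_h\in[0,2]$. Every other stage has an unused decision in $[0,1]$. For each of the finitely many pairs $(T,\kappa)$, put

$$H_{T,\kappa}(x)=1-\sum_{h=1}^\ell\big[y_h(A\setminus T_h)+z_h(S_h(\kappa))\big].$$

List the coordinates of $g\in\Gamma$ level by level, and let $\langle g\rangle\in[0,1]$ be the number with these digits in base $q$. This map carries Haar measure to Lebesgue measure and is bijective apart from countable sets.

For $\xi_h=\langle g_h\rangle$, let $y_h^*$ and $z_h^*$ be the unit masses at $\varphi_h(g_{h+1}-g_h)$ and $\gamma_h(g_{h+1}-g_h)$, and let $\rho_h^*=0$. With a fixed convention for ambiguous expansions, this defines a Borel recourse function $x^*$.

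Let $O_{T,\kappa}$ be the union of the open rational boxes in $(0,1)^\ell$ on which $H_{T,\kappa}(x^*(\xi))\le0$ almost everywhere. A rapidly convergent series of bump functions on these boxes gives a $C^\infty$ function $\psi_{T,\kappa}$, with values in $[0,1]$, that is positive exactly on $O_{T,\kappa}$. The program is

$$\begin{aligned}
\text{minimize}\quad&\textstyle\int\rho_1\,d\sigma\\
\text{subject to}\quad&\psi_{T,\kappa}(\xi_1,\dots,\xi_\ell)\,H_{T,\kappa}(x)\le\rho_1&&\text{for all }T,\kappa,\\
&\rho_{h+1}\le2\rho_h&&\text{for }h=1,\dots,\ell.
\end{aligned}\tag{4.7}$$

The constant decisions $y_h=z_h=0$, $\rho_h=2$ are strictly feasible. The function $x^*$ is feasible almost surely and has cost zero. By Theorem 1, $\inf(\mathrm P_u)=0$.

*The rule.* Let $x$ be optimal for $(\mathrm P_u)$. Then $\rho_1$ vanishes at some point $\xi^\circ$. Freeze the observations outside the cycle at their values in $\xi^\circ$.

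The second group of constraints gives $\rho_2(\xi_2^\circ,\xi_3)=0$ for every $\xi_3$. Agent 3 does not see $\xi_2$, so $\rho_3$ vanishes identically. Going around the cycle, so does every $\rho_h$. Therefore

$$H_{T,\kappa}(x(\xi))\le0\qquad\text{at every point of }O_{T,\kappa}. \tag{4.8}$$

Given $a$, draw $(\kappa,s)$ as in Proposition 4. Independently draw $g_1$ from Haar measure, and put $g_{h+1}=g_h+s_h$ and $\xi_h=\langle g_h\rangle$. This is consistent around the cycle because $\sum_hs_h=0$. Each $g_h$ is Haar distributed and independent of $(\kappa,s)$. By Proposition 4(i),

$$\nu_h(a_h):=\mathbb E\,y_h(\xi_h,\xi_{h+1})$$

is a universally measurable function of $a_h$ alone, and

$$\mathbb E\big[z_h(\xi_h,\xi_{h+1})(S_h(\kappa))\big]\le\ell^2/q. \tag{4.9}$$

Suppose $(a,T)$ is separated. Almost surely no $\xi_h$ is rational. The point $(\xi_1,\dots,\xi_\ell)$ then lies in the open box determined by the digits of $g_1,\dots,g_\ell$ through level $n_0$. At almost every point of this box, the successive differences of the digit strings satisfy the hypotheses of Proposition 4(ii). By (4.5), the box is contained in $O_{T,\kappa}$.

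We may therefore take expectations in (4.8). With (4.9), this gives

$$\sum_h\nu_h(a_h)(A\setminus T_h)\ge1-\ell^3/q>\tfrac12.$$

Every cyclic shift of a separated pair is separated. Averaging over these shifts shows that $\nu=\ell^{-1}\sum_h\nu_h$ satisfies (4.1). ∎

## 5. PROOF OF THE MAIN RESULT

It remains to obtain a medial limit from a linked rule, although (4.1) is far weaker than additivity. We begin by showing that, in the absence of medial limits, charges fail to be measurable in an extreme way.

PROPOSITION 6. *Suppose no medial limit exists. Let $\mu$ be a charge, let $B=\{0,1\}^r$, and let $\phi:B^{\mathbb N}\to B$ be universally measurable. Then*

$$\inf_{c\in B^{\mathbb N}}\mu\{n\mid c(n)\ne\phi(c)\}=0.$$

*Proof.* We may assume $\mu(\mathbb N)=1$. Represent $\mu$ by a Radon probability $\hat\mu$ on the Stone–Čech compactification of $\mathbb N$. Let $\mathscr H=\mathscr L^2(\hat\mu)$ and $U=\{u\in\mathscr H\mid0\le u\le1\}$. The sequences $\omega\in\Omega=[0,1]^{\mathbb N}$, extended by continuity, are dense in $U$.

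Give $\Omega$ the product topology. For a Borel probability $\theta$ and any bounded function $f$, define the lower and upper integrals

$$\theta_*(f)=\sup\Big\{\int f'\,d\theta\ \Big|\ f'\text{ bounded Borel},\ f'\le f\Big\},\qquad\theta^*(f)=-\theta_*(-f).$$

They agree exactly when $f$ is $\theta$-measurable. Fubini's theorem, applied to Borel minorants, gives

$$(\theta\times\theta')_*(f)\le\theta_*\big(\omega\mapsto\theta'_*(f(\omega,\cdot))\big). \tag{5.1}$$

Also, the lower integral of $f$ for the image of $\theta$ under a Borel map $\Psi$ is at most $\theta_*(f\circ\Psi)$.

For $u,v\in U$, write $u\sim v$ if for each $\epsilon>0$ there is a single $\theta$ on $\Omega$ with

$$\theta_*(\|\omega-u\|^2)<\epsilon\quad\text{and}\quad\theta_*(\|\omega-v\|^2)<\epsilon.$$

This relation is closed, and point masses show that it is reflexive. If $\Psi:[0,1]^2\to[0,1]$ is Lipschitz, then

$$u\sim v,\quad u'\sim v'\quad\Longrightarrow\quad\Psi(u,u')\sim\Psi(v,v'). \tag{5.2}$$

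To see this, take the image of $\theta\times\theta'$ under $\Psi$, applied coordinatewise, and use (5.1).

The set $\{u\in U\mid u\sim0\}$ is therefore closed and stable under maxima, so it has a largest element. It is also stable under $u\mapsto\min(1,2u)$, so this element is the indicator of a set $D$. We claim that $\hat\mu(D)=1$.

Suppose not, and let $k_0$ be the indicator of the complement of $D$. The functional $\omega\mapsto\langle\omega,k_0\rangle$ defines a nonzero charge. Since there is no medial limit, it fails to be $\theta$-measurable for some $\theta$.

The function $\pi(k)=\theta^*(\langle\omega,k\rangle)$ is sublinear on $\mathscr H$ and satisfies $\pi(k)\le\int k^+d\hat\mu$. By the Hahn–Banach theorem there are $u,v\in\mathscr H$ with $\langle u,\cdot\rangle\le\pi$, $\langle v,\cdot\rangle\le\pi$ and

$$\langle u,k_0\rangle=\pi(k_0)>-\pi(-k_0)=\langle v,k_0\rangle. \tag{5.3}$$

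The bound on $\pi$ implies $u,v\in U$. For every $k\in\mathscr H$ we have $\theta_*(\langle\omega-u,k\rangle)\le0$. As $\|\omega-u\|\le1$, it follows that

$$\theta_*(\|k+\omega-u\|^2)\le\|k\|^2+1.$$

Induction using (5.1) now yields

$$(\theta^j)_*\Big(\Big\|\frac{\omega^1+\dots+\omega^j}{j}-u\Big\|^2\Big)\le\frac1j.$$

The same estimate holds for $v$. The law of the average thus shows that $u\sim v$. By (5.2) and $v\sim v$, we get $|u-v|\sim0$. Hence $u=v$ almost everywhere off $D$, contradicting (5.3). This proves the claim, that is, $1\sim0$.

Choose $\theta$ witnessing $1\sim0$ for a given $\epsilon$. Draw $\omega^1,\dots,\omega^r$ independently from $\theta$, and round their coordinates to $0$ or $1$ to obtain $c\in B^{\mathbb N}$. For each $\beta\in B$,

$$\mu\{c\ne\beta\}\le4\sum_{j=1}^r\|\omega^j-\beta_j\|^2.$$

By (5.1), the lower integral of the left side is less than $4r\epsilon$. Since $\phi(c)$ is measurable, it has a constant value $\beta$ on some Borel set of probability at least $2^{-r}$. At some point of that set, $\mu\{c\ne\phi(c)\}\le2^{r+2}r\epsilon$. ∎

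Call a family $\mathscr G$ of subsets of $\mathbb N$ *thin* if $\inf_{G\in\mathscr G}\mu(G)=0$ for every charge $\mu$. By scaling, it is enough that this infimum be bounded by a constant independent of $\mu$.

PROPOSITION 7. *Let $\mathscr G$ be thin and let $b$ be a positive integer. There are $G_1,\dots,G_M\in\mathscr G$, three partitions $\Pi_1,\Pi_2,\Pi_3$ of $\{1,\dots,M\}$ into blocks of size $b$, and sets $G_j^1,G_j^2,G_j^3\subset G_j$ such that:*

(i) *$G_j\setminus(G_j^1\cup G_j^2\cup G_j^3)$ is finite for each $j$.*

(ii) *For each block $B$ of $\Pi_e$, the sets $G_j^e$, $j\in B$, are pairwise disjoint.*

*Proof.* Put $\epsilon=1/(100b^2)$. Some convex combination of indicators of members of $\mathscr G$ has upper limit less than $\epsilon$. Otherwise, separation in $\ell^\infty$ would give a charge of mass one that is at least $\epsilon$ on all of $\mathscr G$. Taking rational weights and repeating sets, we obtain $G_1,\dots,G_M$, with $b$ dividing $M$, such that $J(n)=\{j\mid n\in G_j\}$ has at most $\epsilon M$ elements for all large $n$.

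Choose three independent uniform partitions into labeled blocks of size $b$. Fix $1\le u\le\epsilon M$. The probability that some $u$ indices meet fewer than $u$ of the $3M/b$ blocks is at most

$$\binom Mu\binom{3M/b}{u}\Big(\frac{ub}{M}\Big)^{3u}\le\Big(\frac{23\,b^2u}{M}\Big)^u\le4^{-u}.$$

These bounds sum to less than one, so for some choice of partitions this happens for no such $u$.

By Hall's theorem, for each large $n$ the indices $j\in J(n)$ can be matched to distinct blocks containing them. Put $n$ in $G_j^e$ when $j$ is matched to a block of $\Pi_e$. Both assertions follow. ∎

PROPOSITION 8. *For every $\ell\ge3$ there is an integer $K$ such that, if the alphabet $A=\{0,1\}^K$ admits a universally measurable linked rule, then a medial limit exists.*

*Proof. Constants.* Put $\delta=1/(2\ell(\ell+1))$. Choose positive integers $r,R,b,J$ with

$$2^{-r}\le\delta,\qquad(2/3)^{R/2}\le\delta/2,\qquad3^RR/b\le\delta,\qquad J\delta/4>1.$$

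For an integer $s\ge0$, define

$$t_0=0,\qquad t_{k+1}=Rt_k+3^R(s+1),\qquad s^*=\max(t_J,Rb). \tag{5.4}$$

Let $s_\ell=0$, let $s_{h-1}=s_h^*$ for $h=\ell,\dots,1$, and put $K=s_0+r$.

Suppose that $\nu$ is a universally measurable linked rule and that no medial limit exists. We shall contradict (4.1).

*Rich classes.* In this proof, $a$ denotes a single sequence in $A^{\mathbb N}$. Let $\mathfrak A(a)$ be the finite algebra of sets $a^{-1}(T)$, $T\subset A$. Retain the masses that $\nu(a)$ gives to symbols occurring infinitely often in $a$, discard the others, and add enough mass to the first infinitely occurring symbol to make the total one. The resulting vector is universally measurable in $a$. It defines a probability $\nu_a$ on $\mathfrak A(a)$ that vanishes on finite members.

A *demand of size $s$* is a pair $(\mathscr C,\mu)$, consisting of at most $s$ subsets of $\mathbb N$ and a charge. The sequence $a$ *meets* the demand if $\mathscr C\subset\mathfrak A(a)$ and there is $C\in\mathfrak A(a)$ with

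$$\nu_a(C)\ge1-\delta,\qquad\mu(C)\le1. \tag{5.5}$$

Finitely many demands can be *joined* by uniting their families and adding their charges. A sequence meeting the join meets each of them. A class $\mathscr F\subset A^{\mathbb N}$ is *$s$-rich* if every demand of size $s$ is met by some member.

The whole space $A^{\mathbb N}$ is $s_0$-rich. Indeed, given $(\mathscr C,\mu)$, use the first $s_0$ binary coordinates of $a$ to record the members of $\mathscr C$. Let the remaining coordinates be a variable sequence $c\in(\{0,1\}^r)^{\mathbb N}$. Let $\phi(c)$ be the first $\beta$ with $\nu_a\{c=\beta\}\le2^{-r}$. This function is universally measurable. Proposition 6 supplies $c$ for which $C=\{c\ne\phi(c)\}$ satisfies (5.5).

*Claim.* Let $\mathscr F$ be $s^*$-rich. Call a set $C$ *heavy* if $C\in\mathfrak A(a)$ and $\nu_a(C)\ge1-2\delta$ for some $a\in\mathscr F$. Then there is a heavy set $C$ for which the class

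$$\{a\in\mathscr F\mid C\in\mathfrak A(a),\ \nu_a(C)<\delta\} \tag{5.6}$$

is $s$-rich.

Suppose the claim fails. Say that a set $G$ is *$(w,t)$-forced* if there is a demand of size $t$ such that every $a\in\mathscr F$ meeting it has $G\in\mathfrak A(a)$ and $\nu_a(G)\ge w$. For each heavy $C$, some demand of size $s$ is met by no member of (5.6). Adjoining $C$ to that demand shows that

$$\text{every heavy set is }(\delta,s+1)\text{-forced}. \tag{5.7}$$

We prove by induction that the family $\mathscr G_k$ of $(k\delta/4,t_k)$-forced sets is thin for $0\le k\le J$. This will be a contradiction: $\mathscr G_J$ must be empty, since $\mathscr F$ is $t_J$-rich and $J\delta/4>1$. The family $\mathscr G_0$ is thin because it contains the empty set.

Assume $\mathscr G_k$ is thin, and fix a charge $\mu$. The members of $\mathscr G_k$ with $\mu(G)\le1$ still form a thin family, as one sees by adding $\mu$ to any other charge. Apply Proposition 7 to this family.

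For every $e\in\{1,2,3\}^R$ and every choice of blocks $B_i\in\Pi_{e_i}$, $i=1,\dots,R$, choose $a(e,B)\in\mathscr F$ meeting the demand

$$\big(\{G_j^{e_i}\mid j\in B_i,\ 1\le i\le R\},\ \mu\big).$$

This is possible because the demand has size $Rb$. Let $C(e,B)$ be a set as in (5.5) for this sequence.

Draw $j_1,\dots,j_R$ independently and uniformly from $\{1,\dots,M\}$. For each $e$, let $B_i$ be the block of $\Pi_{e_i}$ containing $j_i$, and put

$$C_e=C(e,B)\setminus\bigcup_{i=1}^RG_{j_i}^{e_i}.$$

Given these blocks, $j_i$ is uniform on $B_i$. By Proposition 7(ii), the expected $\nu_{a(e,B)}$-mass removed is at most $R/b$. The sum of these expectations over $e$ is at most $\delta$. We can therefore fix $j_1,\dots,j_R$ so that every $C_e$ is heavy. Set

$$G'=\bigcup_{i=1}^RG_{j_i}\ \cup\ \bigcup_eC_e.$$

Then $\mu(G')\le R+3^R$.

Join the demands that force the $G_{j_i}$ with those supplied for the $C_e$ by (5.7). The join has size $t_{k+1}$. Let $a\in\mathscr F$ meet it, and let $V\in\mathfrak A(a)$ be the set of integers that belong to $G_{j_i}$ for at least $R/2$ values of $i$.

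By Proposition 7(i), every sufficiently large $n\in V$ belongs to $C_e$ for at most a fraction $(2/3)^{R/2}$ of the vectors $e$. The exceptions form a finite member of $\mathfrak A(a)$, which has mass zero. Thus the average of $\nu_a(C_e\cap V)$ over $e$ is at most $\delta/2$. Since every $\nu_a(C_e)\ge\delta$, it follows that

$$\nu_a(G'\setminus V)\ge\delta/2.$$

Each point of $G'\setminus V$ misses more than half of the sets $G_{j_i}$. Hence $\nu_a(G'\setminus G_{j_i})\ge\delta/4$ for some $i$, and so $\nu_a(G')\ge(k+1)\delta/4$.

We have found $G'\in\mathscr G_{k+1}$ with $\mu(G')\le R+3^R$. As $\mu$ was arbitrary, $\mathscr G_{k+1}$ is thin. This completes the induction and proves the claim.

*Conclusion.* Apply the claim $\ell$ times, starting from $A^{\mathbb N}$ and passing each time to the class (5.6). We obtain sequences $a_1,\dots,a_\ell$ and sets $C_1,\dots,C_\ell$ such that $C_1,\dots,C_h\in\mathfrak A(a_h)$ and

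$$\nu_{a_h}(C_h)\ge1-2\delta,\qquad\nu_{a_h}(C_i)<\delta\quad(i<h).$$

The sets $D_h=C_h\setminus\bigcup_{i<h}C_i$ are pairwise disjoint, and $\nu_{a_h}(D_h)\ge1-(\ell+1)\delta$.

Let $T_h$ consist of the symbols taken by $a_h$ on $D_h$, together with all symbols that occur at most finitely often in $a_h$. Then $a_h^{-1}(T_h)$ differs from $D_h$ by a finite set, so these sequences and sets form a separated pair. But

$$\sum_h\nu(a_h)(A\setminus T_h)\le\sum_h\nu_{a_h}(\mathbb N\setminus D_h)\le\ell(\ell+1)\delta=\tfrac12,$$

contrary to (4.1). ∎

*Proof of Theorem 2.* Let $\ell$ be the length of a cycle in the pattern. Take $K$ from Proposition 8, and form the program (4.7) with $A=\{0,1\}^K$. By Proposition 5 it is strictly feasible and has properties (i) and (ii).

If a medial limit exists, Theorem 1 gives an optimal solution of $(\mathrm P_u)$ and a saddle point. Conversely, a saddle point gives an optimal solution of $(\mathrm P_u)$. Proposition 5 turns this solution into a universally measurable linked rule, and Proposition 8 then shows that a medial limit exists. ∎

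The corollary follows from Theorems 1 and 2 and the consistency results in [3–5].
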